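# Characterizing Living vs. Dead Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network is born dead when one of its layers vanishes on all inputs at initialization. At width $N$ and depth $L$, the probability of being born alive was only known in general to lie between $(1-2^{-N})^L$ and about $(1-2^{-N^2})^L$. We close this gap. Our main tool is a comparison principle: over any set of inputs, the supremum of a random ReLU network is stochastically dominated by that of a linear network with dropout. We establish: (i) with zero biases, the lower bound is exact within a factor $2$, for all symmetric weight densities, widths, depths and input sets; (ii) for log-concave weights, the factor tends to $1$ with the width, uniformly in the depth and the input set, as predicted by Rister and Rubin; (iii) with random biases and the usual weight variances, this prediction holds on bounded input sets, but it can fail on the whole input space.

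## 1. Introduction

The most drastic way for an initialization to fail is to produce a layer whose neurons are inactive on every input. The network then computes a constant, and no gradient reaches the lower layers. Lu et al. (2018; 2020) showed that at fixed width this eventually happens. The depth at which it happens has remained unknown.

One side of the question is easy. With symmetrically distributed parameters, a fixed input survives $L$ layers of width $N$ with probability $(1-2^{-N})^L$. This bounds from below the probability that the network is alive. On the other side, three kinds of results are available:

– Lu et al. (2020) obtain a comparable upper bound for one-dimensional inputs and zero biases, where the input space consists of two rays. More generally, a union bound over $M$ inputs loses a factor $M$.

– Rister & Rubin (2020) obtain, for arbitrary inputs, the upper bound $(1-2^{-N^2-N})^{L-1}$, or $(1-2^{-N^2})^{L-1}$ with zero biases. This places the critical depth between $2^N$ and about $2^{N^2}$.

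– The same authors predict that the lower bound is asymptotically exact at large width, whatever the input set. They support this with simulations and with an argument for finite datasets under an unproved assumption on variances. They also argue from the vanishing expected measure of the set of surviving inputs, but a set of small measure need not be empty.

The difficulty is that a single exceptional input keeps the network alive. Analyses which follow one or two inputs (Hanin & Nica, 2020; Jakub & Nica, 2024) do not see such an input. Neither do analyses which follow moments of the data distribution.

We start nonetheless from the moment analysis of Labatie (2019). That work conditions the collapse away and does not seek its true probability, but it supplies our two ideas. The first is *symmetric propagation*, in which each layer is paired with its sign-reversed copy. The second is that a positive quantity which is stable in expectation is driven to zero by the multiplicative fluctuations of finite width.

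Our first contribution is to carry symmetric propagation from moments over to suprema on arbitrary input sets. Our second contribution is to deduce the probability of being born alive: within a factor $2$ for all symmetric initializations with zero biases, and with the exact constant at large width for the standard ones.

## 2. Propagation

**Clean Propagation.** Inputs $x^0=x$ range over a set $S\subset\mathbb R^{N_0}$ which contains a nonzero point. This may be a dataset, a manifold or the whole space. With $\phi=\max(\cdot,0)$, layer $l\ge1$ of width $N_l$ is given by
$$y^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(y^l).$$
We regard $x^l,y^l$ as functions on $S$, and we denote by $\Theta^l$ the parameters up to layer $l$.

**Masked Propagation.** Let $D^l$ be diagonal matrices with independent Bernoulli$(1/2)$ entries, independent of the parameters. The masked propagation is
$$\tilde x^0=x,\qquad \tilde x^l=D^l(W^l\tilde x^{l-1}+b^l).$$
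The masks are shared by all inputs, so $\tilde x^l$ is an affine function of $x$.

**Scope.** Throughout, we assume: (i) all parameters are independent and symmetric about $0$; (ii) the weights of a given layer share a density; (iii) either all biases are zero (*zero biases*), or the biases of each layer share a density (*random biases*).

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. *Constant width* means $N_l=N$ for $l\ge1$, with $N_0$ arbitrary. In that case we set $p=2^{-N}$.

## 3. Death and Undecided Neurons

We define:

– The *survival event* $A_L$, under which none of $x^1,\dots,x^L$ vanishes identically on $S$. Our results also hold for the slightly different definitions of Lu et al. and of Rister & Rubin [A.1].

– The *single-input survival probability*
$$\Pi_L=\prod_{l=1}^L\big(1-2^{-N_l}\big).$$
This is the probability that a fixed nonzero input is mapped to zero by no layer, so $\mathbb P[A_L]\ge\Pi_L$.

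– The *indecision* $q_l$, which is the probability given $\Theta^l$ that a given coordinate of $y^{l+1}$ takes both positive and negative values on $S$.

Under $A_l$, each neuron of layer $l+1$ is nonpositive on $S$ with conditional probability $(1-q_l)/2$, independently of the others. Therefore
$$\mathbb P[A_{l+1}]=\mathbb E\Big[\mathbf 1_{A_l}\big(1-2^{-N_{l+1}}(1-q_l)^{N_{l+1}}\big)\Big].$$
With $(1-q)^N\ge1-Nq$, this gives
$$\frac{\mathbb P[A_{l+1}]}{\Pi_{l+1}}\le\frac{\mathbb P[A_l]}{\Pi_l}+\frac{N_{l+1}}{2^{N_{l+1}}-1}\cdot\frac{\mathbb E[q_l]}{\Pi_l}.\tag{1}$$
A network can thus outlive a single input only through its undecided neurons.

## 4. Symmetric Propagation over a Set of Inputs

**Theorem 1** (comparison principle). [B.1] *Let $\beta\in\mathbb R^{N_l}$ have a law invariant under sign changes of its coordinates, and let $b$ be a real random variable. Suppose that $\beta$, $b$, $\Theta^l$ and the masks are independent. Then for every $t\in\mathbb R$,*
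$$\mathbb P\Big[\sup_S\,\langle\beta,x^l\rangle+b>t\Big]\le\mathbb P\Big[\sup_S\,\langle\beta,\tilde x^l\rangle+b>t\Big].$$

**Discussion.** Reversing the incoming and outgoing parameters of a neuron turns its contribution from $\max(a,0)$ into $\min(a,0)$, for some function $a$ of the input. For moments, one uses that the pair $\{\max(a,0),\min(a,0)\}$ equals the pair $\{a,0\}$ at each input. For suprema, this identity survives as an inequality.

When $S$ is a single point there is equality, which is the known equivalence with dropout (Hanin & Nica, 2020). The replacement of one neuron at a time is modeled on the proof of the contraction principle of Ledoux & Talagrand (1991). That principle compares expectations with an unmasked linear map. Theorem 1 compares distributions and keeps the masks, so no constant is lost from one layer to the next.

**Theorem 2** (survival under any symmetric initialization). [B.2] *For all widths, all depths and all input sets:*
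$$\text{with zero biases,}\qquad \Pi_L\le\mathbb P[A_L]\le2\,\Pi_L;$$
$$\text{with random biases,}\qquad \Pi_L\le\mathbb P[A_L]\le\Big(1+\sum_{l=1}^L\frac{N_l}{2^{N_l}-1}\Big)\Pi_L.$$

**Discussion.** With zero biases, the whole input space is at most twice as likely to survive as one of its points. The critical depth at constant width is therefore of order $2^N$. With either kind of biases, the exponential rate is exact at every width: $\mathbb P[A_L]^{1/L}\to1-2^{-N}$. No moment assumption is involved, and the input dimension does not appear.

**Exact Verification.** Both upper bounds are attained when $S=\mathbb R$ and all widths equal $1$. With zero biases, the first layer always survives and each later layer survives with probability $1/2$.

With random biases, $y^{l+1}$ is monotone, and it is locally constant outside the closure of the interval where all $l$ neurons are active. It changes sign exactly when the root of its all-active affine formula lies in that interval. Sign reversals show that this has probability $2^{-l}$. Eq. (1) is then an equality, and $\mathbb P[A_L]=(1+L)2^{-L}$.

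## 5. Nets with Zero Biases

We next remove the factor $2$ at large width. We suppose that the weight densities are log-concave, which covers Gaussian, uniform and truncated Gaussian initializations of any variance.

**Theorem 3** (sharp survival with zero biases). [C] *There exist absolute constants $N_*,C$ such that the following holds for zero biases, log-concave weights and constant width $N\ge N_*$. For all $S$ and $L$,*
$$1\le\frac{\mathbb P[A_L]}{(1-2^{-N})^L}\le1+e^{-N^{1/10}}.\tag{2}$$
*If $S$ has $M<\infty$ points, then moreover*
$$\mathbb P[A_L]\le(1-2^{-N})^{L-CN^{14}\log(MN)}.\tag{3}$$

**Discussion.** Eq. (2) is the prediction of Rister & Rubin, without their variance assumption and without restriction to finite datasets. It implies that the index of the first dead layer, divided by $2^N$, converges in law to a standard exponential variable, uniformly in $S$. Eq. (3) concerns much smaller depths. It shows that the bound $1-\Pi_L$ of Lu et al. on the probability of death has vanishing relative error once $L\gg N^{14}\log(MN)$.

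The proof combines three facts:

– By Theorem 1, a suitably measured indecision does not increase in expectation.

– The indecision fluctuates at finite width. A slight deformation of the weights, which at most doubles their density, shrinks the whole propagated set towards one of its directions. A strictly concave function of the indecision must then decrease. This is the negative drift of Labatie (2019), now acting on a set. The use of a concave moment together with a change of measure is borrowed from disordered systems (Lacoin, 2010).

– The propagated set cannot remain as spread out as the positive orthant. Positivity alone gives an escape rate of order $2^{-N}$, which only ties with the rate of death. We improve it by a superpolynomial factor.

## 6. Nets with Random Biases

Random biases fix a length scale, so the variance of the weights and the size of $S$ now matter. We consider variances up to that of He et al. (2015).

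**Theorem 4** (sharp survival on bounded sets). [D.1] *Suppose that the width is constant with $N\ge8$, that the weights of layer $l$ have variance at most $2/N_{l-1}$, and that the bias densities are bounded by $\rho$. For bounded $S$, set $K=\max(1,\sqrt2\,\rho\operatorname{diam}S)$. Then $\mathbb E[q_l]\le Ke^{-l/(8N)}$, and*
$$(1-2^{-N})^L\le\mathbb P[A_L]\le(1-2^{-N})^{L-2-16N\log(64N^2K)}.$$

**Discussion.** The ratio $\mathbb P[A_L]/\Pi_L$ tends to $1$ uniformly in $L$ as soon as $\log K=o(2^N/N)$. Log-concavity is not needed. Some restriction on $S$ is needed, however.

**Theorem 5** (longer survival on the whole space). [D.2] *Suppose that the width is constant, that $S=\mathbb R^N$, and that all weights and biases are $\mathcal N(0,1/N)$. If $N\to\infty$ and $L2^{-N}\to\tau\in(0,\infty)$, then $\Pi_L\to e^{-\tau}$ while*
$$\liminf\mathbb P[A_L]\ge(1+\tau)e^{-\tau}.$$

**Discussion.** Such a network must be killed twice. Remote inputs ignore the biases, and the layer which kills them almost always spares the origin. The prediction of Rister & Rubin therefore cannot hold for all input sets when biases are random. Likewise, the prefactor in the second bound of Theorem 2 cannot be replaced by a constant, even at large width.

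## 7. Discussion and Summary

Symmetric propagation controls a random ReLU network on all inputs at once, by comparison with a linear network. For survival at initialization, it gives the following picture:

– With zero biases, the survival probability is within a factor $2$ of that of a single input. For log-concave weights the two are asymptotically equal.

– With random biases, the exponential rate in the depth is always that of a single input. The probabilities themselves are asymptotically equal on bounded sets under the usual variances, and they can differ on the whole space.

In two cases we only have the bounds of Theorem 2: zero biases with weights that are not log-concave, and random biases with larger weight variances. Theorem 3 is also asymptotic in nature. We have not optimized $N_*$ or the exponents, and at small widths Theorem 2 is the relevant statement.

## References

Adler, I. and Berenguer, S. Random linear programs. Report ORC 81-4, University of California, Berkeley, 1981.

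Ball, K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 88, 1988.

Borell, C. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6, 1975.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 376, 2020.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. *ICCV*, 2015.

Jakub, C. and Nica, M. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.

Labatie, A. Characterizing well-behaved vs. pathological deep neural networks. *ICML*, 2019. arXiv:1811.03087.

Lacoin, H. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.*, 294, 2010.

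Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

Lu, L., Su, Y., and Karniadakis, G. E. Collapse of deep and narrow neural nets. arXiv:1808.04947, 2018.

Lu, L., Shin, Y., Su, Y., and Karniadakis, G. E. Dying ReLU and initialization: Theory and numerical examples. *Commun. Comput. Phys.*, 28, 2020. arXiv:1903.06733.

Nguyen, H. and Vu, V. Normal vector of a random hyperplane. *IMRN*, 2018.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Rister, B. and Rubin, D. L. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192, 2020.

Wendel, J. G. A problem in geometric probability. *Math. Scand.*, 11, 1962.

## A. Details of Section 3

All functions of the input are continuous. Suprema over $S$ may thus be taken over a countable dense subset, which settles questions of measurability.

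### A.1. Relation to Earlier Definitions

Lu et al. call a network dead when it is constant on $S$, where $S$ has at least two points. If $x^{l-1}$ takes distinct values at two inputs, then a.s. so does every coordinate of $y^l$. In that case $x^l$ can be constant only by being zero. Hence $x^L$ is a.s. constant exactly when $A_L$ fails.

Rister & Rubin call a network alive when some input is mapped to zero by no layer. This event contains the survival of a fixed input and is contained in $A_L$, so Theorems 2, 3 and 4 apply to it. When it fails, $x^L$ takes at most $L$ values. If $S$ is connected, $x^L$ is then constant. The two notions therefore agree a.s. in Theorem 5.

### A.2. Lemma on the Decay of Indecision

**Lemma 1.** *At constant width, suppose that $\mathbb E[q_l]\le Ke^{-\lambda l}$ for all $l\ge0$, with $K\ge1$ and $4p\le\lambda\le1$. Then for all $L$,*
$$\mathbb P[A_L]\le(1-p)^{L-\ell},\qquad \ell=2+\frac2\lambda\log\frac{8NK}\lambda.$$

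**Proof.** Let $l_0=\lceil(2/\lambda)\log(8NK/\lambda)\rceil$. The claim is trivial for $L\le l_0$. We have $N/(2^N-1)\le2Np$ and $1/\Pi_l\le e^{2pl}\le e^{\lambda l/2}$. For $L>l_0$, summing Eq. (1) gives
$$\frac{\mathbb P[A_L]}{\Pi_L}\le(1-p)^{-l_0}+2NpK\sum_{l\ge l_0}e^{-\lambda l/2}\le(1-p)^{-l_0}+p\le(1-p)^{-l_0-1},$$
where we used $1-e^{-\lambda/2}\ge\lambda/4$. ∎

## B. Details of Section 4

### B.1. Proof of Theorem 1

We replace the activations by masks one neuron at a time, starting with layer $l$ and moving down. It suffices to show that no replacement decreases the probability that the output is at most $t$ on $S$.

Consider the turn of neuron $i$ in layer $k$. All higher layers are already affine, so the output has the form
$$F(x)+\gamma\,\phi\big(y^k_i(x)\big).$$
Here $F$ is the output with this neuron removed, and $\gamma$ does not depend on $x$. Set $a=\gamma y^k_i$. The second term is $\max(a,0)$ if $\gamma\ge0$, and $\min(a,0)$ if $\gamma\le0$.

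Now negate row $i$ of $W^k$, the bias $b^k_i$, and column $i$ of $W^{k+1}$ (or $\beta_i$ if $k=l$). This preserves the joint law. It fixes $F$ and $a$, and it negates $\gamma$. Write $I(g)$ for the indicator that $g\le t$ on $S$. The probability before the replacement is then
$$\tfrac12\,\mathbb E\big[I(F+\max(a,0))+I(F+\min(a,0))\big].$$
We have
$$I(F+\max(a,0))=\min\big(I(F+a),I(F)\big),\qquad I(F+\min(a,0))\ge\max\big(I(F+a),I(F)\big).$$
The probability is therefore at least $\frac12\mathbb E[I(F+a)+I(F)]$, which is the probability after the replacement. ∎

### B.2. Proof of Theorem 2

The probability that none of $D^1,\dots,D^l$ is zero equals $\Pi_l$.

*Zero biases.* Let $\beta$ be a standard Gaussian vector. Under $A_L$, the function $\langle\beta,x^L\rangle$ is positive somewhere on $S$ with conditional probability at least $1/2$. On the other hand, $\tilde x^L\equiv0$ as soon as one mask is zero. By Theorem 1,
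$$\tfrac12\mathbb P[A_L]\le\mathbb P\big[\sup\nolimits_S\langle\beta,x^L\rangle>0\big]\le\mathbb P\big[\sup\nolimits_S\langle\beta,\tilde x^L\rangle>0\big]\le\Pi_L.$$

*Random biases.* Let $(\beta,b)$ be the parameters of one neuron of layer $l+1$. Set $f=\langle\beta,x^l\rangle+b$ and $\tilde f=\langle\beta,\tilde x^l\rangle+b$. Both functions are symmetric in law and a.s. not identically zero. By Theorem 1,
$$\mathbb E[q_l]=2\,\mathbb P[\sup\nolimits_Sf>0]-1\le2\,\mathbb P[\sup\nolimits_S\tilde f>0]-1=\mathbb P[\tilde f\text{ takes both signs on }S].\tag{4}$$
Since $\tilde f$ is constant when a mask is zero, $\mathbb E[q_l]\le\Pi_l$. Summing Eq. (1) concludes the proof. ∎

## C. Details of Section 5

### C.1. Facts on Log-Concave Laws

We use the following published results. *Isotropic* means centered with identity covariance.

(F1) Products, marginals and convolutions of log-concave densities are log-concave (Prékopa, 1973).

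(F2) Let $Z$ be isotropic and log-concave in $\mathbb R^m$. Its density is at most $C_m$ everywhere and at least $c_m>0$ on the ball of radius $1/9$. For $m=1$ it is at most $1$. Moreover $\mathbb P[|Z|>R\sqrt m]\le e^{1-R}$ for $R>1$ (Lovász & Vempala, 2007, Section 5). We only need $m\le5$.

(F3) If $f$ is an even log-concave density on $\mathbb R^N$, then $v\mapsto\big(\int_0^\infty r^{N-1}f(rv)\,dr\big)^{-1/N}$ is a norm (Ball, 1988).

(F4) Let a probability measure $\mu$ on $\mathbb R^m$ have a density $g$ such that $g^{-1/(m+1)}$ is convex. For convex sets $B_0,B_1$ of positive measure and $\alpha\in[0,1]$ (Borell, 1975),
$$\frac1{\mu((1-\alpha)B_0+\alpha B_1)}\le\frac{1-\alpha}{\mu(B_0)}+\frac\alpha{\mu(B_1)}.$$

### C.2. Readouts

With zero biases, rescaling a layer changes no sign. We may thus suppose that all weights have unit variance. Call a law on $\mathbb R$ *standard* if it is symmetric and log-concave with unit variance. In this appendix, $W$ is an $N\times N$ matrix with iid entries of a standard law, and $N$ is large.

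A *readout* is a random vector $\beta\in\mathbb R^N$, independent of $W$, whose law is a mixture of products $\nu^{\otimes N}$ with $\nu$ standard. For a nonempty set $X\subset\mathbb R^N$, define
$$h_\beta(X)=\mathbb P[\langle\beta,\cdot\rangle\le0\text{ on }X],\qquad q_\beta(X)=\mathbb P[\langle\beta,\cdot\rangle\text{ takes both signs on }X].$$
Then $q_\beta(X)=1-2h_\beta(X)+\mathbf 1_{X=\{0\}}$. If $X\subset\mathbb R^N_+$, then $h_\beta(X)\ge p$ and $q_\beta(X)\le1-2p$.

Let $T\beta$ have the law of $W^\top D\beta/|D\beta|$, where the mask $D$ is conditioned to be nonzero. Given $D\beta$, the coordinates of this vector are iid with a standard law, by (F1). So $T\beta$ is again a readout.

**Lemma 2.** *For every $X$ and every readout $\beta$, we have $\mathbb E[q_\beta(\phi(WX))]\le q_{T\beta}(X)$.*

**Proof.** We may suppose $X\ne\{0\}$, so that $\mathbb P[\phi(WX)=\{0\}]\le p$. Theorem 1 for one layer gives $\mathbb E[h_\beta(\phi(WX))]\ge p+(1-p)h_{T\beta}(X)$. Hence
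$$\mathbb E[q_\beta(\phi(WX))]\le1-2p-2(1-p)h_{T\beta}(X)+p=(1-p)\,q_{T\beta}(X).\qquad∎$$

### C.3. Lemma on Shrinking the Propagated Set

**Lemma 3.** *Let $X\subset\mathbb R^N_+$ contain a nonzero point. There exists a matrix $B$ such that:*

*(i) the density of $WB$ is at most twice that of $W$;*

*(ii) for every readout $\beta$, with $q=q_\beta(X)$ and $\varepsilon=cN^{-13/2}$,*
$$q_\beta(BX)\le q-\varepsilon q(1-q).$$

**Proof.** We may replace $X$ by the closure of the set of its normalized nonzero points. Let $z_*$ be the point of least norm in the convex hull of $X$, and set $u=z_*/|z_*|$. The coordinates of $z_*$ sum to at least $1$, and $\langle z_*,x\rangle\ge|z_*|^2$ on $X$. Thus
$$\langle u,x\rangle\ge|z_*|\ge N^{-1/2}\qquad(x\in X).$$
We take
$$B=(1-\delta)I+\delta N^{-1/2}uu^\top,\qquad\delta=\frac1{2N^2}.$$

**Proof of (i).** The matrix $B$ is symmetric with nonnegative entries, and its row sums are at most $1$. A row of $W$ has density $f(w)\propto\exp(-\sum_jU(w_j))$, with $U\ge0$ convex and $U(0)=0$. By convexity,
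$$\sum_iU\big((Bw)_i\big)\le\sum_{i,j}B_{ij}U(w_j)\le\sum_jU(w_j).$$
Hence $f(Bw)\ge f(w)$, and a row of $WB$ has density $f(B^{-1}v)/\det B\le(1-\delta)^{-N}f(v)$. Over the $N$ rows, the factor is $(1-\delta)^{-N^2}\le2$.

**Proof of (ii).** Let $\perp$ denote the component orthogonal to $u$. Define
$$H(z)=\max_{x\in X}\frac{\langle z,x_\perp\rangle}{\langle u,x\rangle}\quad(z\perp u),\qquad r=\max_{x\in X}\frac{|x_\perp|}{\langle u,x\rangle}.$$
The function $H$ is convex and positively homogeneous, with $H(z)\le r|z|$. It is nonnegative because $z_*$ lies in the convex hull of $X$.

First let $\beta\sim\nu^{\otimes N}$, and write $\beta=\beta_\perp-\xi u$. For $s\ge1$, denote by $q_\nu(s)$ the value of $q_\beta$ on $(I+(s-1)uu^\top)X$. Then
$$1-q_\nu(s)=2\,\mathbb P[s\xi\ge H(\beta_\perp)].\tag{5}$$
In particular $q_\nu$ is nonincreasing. The matrix $B$ is a multiple of $I+tuu^\top$, with $\frac12N^{-5/2}\le t\le1$.

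*Lower bound on $q_\nu(1)$.* Let $x$ attain the maximum in $r$, and let $\theta$ be its angle with $u$. Then $\theta\ge\sin\theta=r\cos\theta\ge rN^{-1/2}$. If $\langle\beta,\cdot\rangle$ has opposite signs at $u$ and $x$, it takes both signs on $X$. By (F2) in the plane of $u$ and $x$, we get $q_\nu(1)\ge crN^{-1/2}$.

*Upper bound on $q_\nu(s)$.* By Eq. (5), $q_\nu(s)\le\mathbb P[|\xi|\le a|\beta|]$ with $a=r/s$. Choose $i$ with $u_i\ge N^{-1/2}$, and let $\beta'$ collect the other coordinates of $\beta$. Then $|\beta|\le\sqrt N|\xi|+2\sqrt N|\beta'|$. If $a\le1/(2\sqrt N)$, the event above implies $|\xi|\le4a\sqrt N|\beta'|$. Given $\beta'$, the density of $\xi$ is at most $\sqrt N$. It follows that $q_\nu(s)\le8aN^{3/2}$, which is also trivially true for larger $a$.

Combining the two bounds, there is an absolute constant $C_0\ge1$ such that for any standard laws $\nu,\nu'$,
$$q_\nu(s)\le\frac{C_0N^2}s\,q_{\nu'}(1).\tag{6}$$

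*Convexity.* Let $f$ be the density of $\beta$. Given $\xi>0$, the vector $z=\beta_\perp/\xi$ has density $2\int_0^\infty\xi^{N-1}f(\xi(z-u))\,d\xi$ on $u^\perp$. By (F3), its law $\mu$ satisfies the hypothesis of (F4) with $m=N-1$. Eq. (5) reads $1-q_\nu(s)=\mu(s\{H\le1\})$. Therefore
$$G(s)=\frac1{1-q_\nu(s)}\quad\text{is convex on }[1,\infty).$$
Write $q_\nu=q_\nu(1)$ and $s_*=2C_0N^2$. By Eq. (6), $q_\nu(s_*)\le q_\nu/2$, so
$$G(1)-G(1+t)\ge\frac t{s_*}\big(G(1)-G(s_*)\big)\ge\frac t{2s_*}\cdot\frac{q_\nu}{1-q_\nu}.$$
We multiply by $(1-q_\nu)(1-q_\nu(1+t))\ge(1-q_\nu)^2$ and obtain
$$q_\nu-q_\nu(1+t)\ge\frac t{2s_*}\,q_\nu(1-q_\nu).$$

Finally let $\beta$ be a mixture, so that $q$ is the average of the $q_\nu$. Eq. (6) with $s=1$ gives $q_\nu\ge q/(C_0N^2)$ for every $\nu$. Averaging the last display yields (ii), since $t/(2s_*C_0N^2)\ge cN^{-13/2}$. ∎

### C.4. Lemma on Escaping from the Orthant

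**Lemma 4.** *Let $h_*=2^{-N}e^{2N^{1/10}}$. For large $N$ and every readout $\beta$,*
$$\mathbb P\big[\langle\beta,\phi(Wx)\rangle\le0\text{ for all }x\in\mathbb R^N_+\big]\ge2h_*.$$

The event holds when all coordinates of $\beta$ are negative. The point is to afford a few positive ones. Step 1 is a sign count in the manner of Wendel (1962) and Adler & Berenguer (1981). Step 2 is a weak form of the delocalization studied by Nguyen & Vu (2018).

**Proof.** Let $n=N-\lceil\sqrt N\rceil$, and let $G$ be an $n\times N$ matrix with entries distributed as those of $W$. Call a nonzero vector $\mu\in\mathbb R^n$ *flat* if at least $N/50$ of its coordinates satisfy $|\mu_j|\ge N^{-1/4}\|\mu\|_\infty$. The first two steps prove
$$\mathbb P\big[\exists\,\mu\ge0\text{ flat}:\ \mu^\top G\ge0\big]\ge cN^{-1/2}.\tag{7}$$

**Step 1: counting signs.** Append two independent Gaussian columns to $G$, and let $v_1,\dots,v_n\in\mathbb R^{N+2}$ be the resulting rows. Set $v_{n+i}=-e_i$ for $1\le i\le N$, with $e_i$ the canonical basis vectors. Let $\bar v_j$ be the projection of $v_j$ on the first $N$ coordinates. Almost surely, any $N+2$ of the $v_j$ are linearly independent, and so are any $N$ of the $\bar v_j$.

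For each index set $J$ of size $N+1$, there are, uniquely up to scale:

– a relation $\sum_{j\in J}\alpha_j\bar v_j=0$, all of whose coefficients are nonzero;

– a linear form $\psi_J$ which vanishes at $v_j$ exactly for $j\in J$.

Call $J$ *extreme* if the $\alpha_j$ have a common sign and the $\psi_J(v_j)$, $j\notin J$, have a common sign. We then take both signs to be positive. Let $\mu_J\in\mathbb R^n$ consist of the $\alpha_j$ with $j\le n$, padded with zeros. For extreme $J$, we have $\mu_J\ge0$ and $\mu_J^\top G\ge0$.

At most two sets are extreme. To see this, let $\mathcal C$ be the convex cone generated by all the $v_j$, and let $P=\{0\}^N\times\mathbb R^2$. For extreme $J$, the point $z_J=\sum_{j\in J}\alpha_jv_j$ is nonzero and lies in $\mathcal C\cap P$. The form $\psi_J$ is nonnegative on $\mathcal C$ and vanishes at $z_J$. It does not vanish on all of $P$, since the $\bar v_j$, $j\in J$, span $\mathbb R^N$. So $z_J$ lies on one of the at most two boundary rays of the planar cone $\mathcal C\cap P$. If $z_{J'}$ lies on the same ray, then $\psi_J(z_{J'})=0$, which forces $J'=J$.

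Negating row $j$ negates $v_j$. Negating column $i\le N$ negates $v_{n+i}$ alone, up to a reflection of $\mathbb R^{N+2}$. These operations generate $2^{n+N}$ transformations, which preserve the law and the flatness of $\mu_J$. Exactly $4$ of them make $J$ extreme. Hence
$$\mathbb P[J\text{ extreme},\ \mu_J\text{ flat}]=4\cdot2^{-(n+N)}\,\mathbb P[\mu_J\text{ flat}].\tag{8}$$

**Step 2: flatness.** Suppose that $J$ contains $s\ge N/4$ indices $j\le n$. Restrict the corresponding rows of $G$ to the $s-1$ columns $i$ with $n+i\notin J$. This gives iid isotropic log-concave vectors $g_j\in\mathbb R^{s-1}$ with $\sum_j\alpha_jg_j=0$.

Fix one of these indices $j$ and a group $R$ of five others. Let $Q$ be the orthogonal projection on the complement of the span of the remaining $s-6$ vectors. It has rank $5$. Call $R$ *bad for $j$* if $\max_{i\in R}|\alpha_i|<N^{-1/4}|\alpha_j|$. In that case,
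$$|Qg_j|\le N^{-1/4}\sum_{i\in R}|Qg_i|.$$
Given $Q$, the six projected vectors are independent, isotropic and log-concave in dimension $5$. By the density and tail bounds of (F2), the event has probability at most $CN^{-5/4}$.

For each $j$, fix $\lfloor(s-1)/5\rfloor$ disjoint groups. By Markov's inequality and a union bound, with probability at least $1-CN^{-1/4}$ no $j$ has more than half of its groups bad. Applying this to the largest $|\alpha_j|$ shows that $\mu_J$ is flat. Thus $\mathbb P[\mu_J\text{ flat}]\ge1/2$.

There are $\binom{n+N}{N+1}\ge c2^{n+N}N^{-1/2}$ sets $J$, and at most $2^{n+N}e^{-cN}$ of them have $s<N/4$. Summing Eq. (8) and dividing by $2$ proves Eq. (7).

**Step 3: creating a margin.** Let $\mathcal E$ be the set of matrices $G$ for which some $\mu\in[0,1]^n$ makes every coordinate of $\mu^\top G$ at least $N^{-1/4}/400$. We show that
$$\mathbb P[G\in\mathcal E]\ge e^{-C\log^2N}.\tag{9}$$

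Obtain $G'$ from $G$ as follows. Independently with probability $\eta=C_1(\log N)/N$, replace each entry by its maximum with an independent copy. Let $a$ be the level which an entry exceeds with probability $1/200$. Since the density is at most $1$, an entry exceeds $a+1/400$ with probability at least $1/400$.

With probability at least $1-Ne^{-cN}$, no column of $G$ has more than $N/100$ entries above $a$. Suppose that this holds together with the event of Eq. (7), and normalize $\|\mu\|_\infty=1$. Each column then has at least $N/100$ entries that are at most $a$ and lie in rows with $\mu_j\ge N^{-1/4}$. Each of these increases by at least $1/400$ with probability at least $\eta/400$. For $C_1$ large, with probability at least $1/2$ this happens somewhere in every column. Since no entry decreases, $\mathbb P[G'\in\mathcal E]\ge cN^{-1/2}$.

The likelihood ratio of an entry of $G'$ with respect to an entry of $G$ is $1-\eta+2\eta F$, where $F$ is the distribution function. Its second moment is at most $1+\eta^2$. By the Cauchy–Schwarz inequality,
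$$\mathbb P[G'\in\mathcal E]^2\le(1+\eta^2)^{N^2}\,\mathbb P[G\in\mathcal E],$$
which gives Eq. (9). For $G\in\mathcal E$ and $x\ge0$, we have
$$\sum_j\phi\big((Gx)_j\big)\ge\mu^\top Gx\ge\frac{N^{-1/4}}{400}\|x\|_1.\tag{10}$$

**Step 4: allowing positive coordinates.** It suffices to treat $\beta\sim\nu^{\otimes N}$. Let $k=\lceil N^{1/10}\rceil$. For a set $I$ of $k$ indices, consider the event that:

– $0<\beta_i\le N^{-7/8}$ for $i\in I$;

– $\beta_j<0$ for $j\notin I$;

– at least $n$ indices $j\notin I$ satisfy $|\beta_j|\ge N^{-1/2}/8$.

The expected number of indices $j\notin I$ violating the last inequality is at most $\sqrt N/4$, and signs are independent of magnitudes. By (F2) and Markov's inequality, the event has probability at least $\frac12(cN^{-7/8})^k2^{-N}$. These events are disjoint as $I$ varies.

Given such a $\beta$, select $n$ indices as in the third condition. With probability at least $\frac12e^{-C\log^2N}$, the corresponding rows of $W$ form a matrix in $\mathcal E$, and all entries of the rows in $I$ are at most $\log^2N$. By Eq. (10), for all $x\ge0$,
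$$\langle\beta,\phi(Wx)\rangle\le\Big(kN^{-7/8}\log^2N-\frac{N^{-3/4}}{3200}\Big)\|x\|_1\le0.$$
Summing over the $\binom Nk\ge(N/k)^k$ sets $I$, the probability in the lemma is at least
$$2^{-N}\big(cN^{1/40}\big)^ke^{-C\log^2N}.$$
This exceeds $2h_*$ for large $N$. ∎

### C.5. Negative Drift of the Indecision

For $0\le q\le1-2p$, define
$$V(q)=\sqrt q+\frac{1-q}{4N}\log\frac1{1-q}.$$
Direct computation gives
$$\sqrt q\le V(q)\le2\sqrt q,\qquad V'(q)\ge\frac14,\qquad -V''(q)=\frac1{4q^{3/2}}+\frac1{4N(1-q)}.$$

**Proposition 5.** *Let $X\subset\mathbb R^N_+$, and let $\beta$ be a readout. Set $q=q_{T\beta}(X)$ and $q'=q_\beta(\phi(WX))$. Then*
$$\mathbb E[V(q')]\le\big(1-cN^{-14}\max(1-q,h_*)\big)\,V(q).$$

**Proof.** By Lemma 2, $\mathbb E[q']\le q$. This settles the case $q=0$, so suppose $q>0$. Take $B$ from Lemma 3. Lemma 2 applied to $BX$, followed by Lemma 3(ii) for the readout $T\beta$, gives
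$$\mathbb E\big[q-q_\beta(\phi(WBX))\big]\ge\varepsilon q(1-q).$$
We take the positive part inside the expectation and apply Lemma 3(i):
$$\mathbb E[(q-q')^+]\ge\Delta,\qquad\Delta=\tfrac12\varepsilon q(1-q).$$

Let $R(r)=V(q)+V'(q)(r-q)-V(r)$. This function is convex and nonnegative, and it vanishes at $q$. By Jensen's inequality,
$$\mathbb E[R(q')]\ge\mathbb E[R(\min(q',q))]\ge R(q-\Delta).$$
On $[q-\Delta,q]$ we have $1-r\le2(1-q)$. Taylor's formula then gives
$$R(q-\Delta)\ge\frac{\Delta^2}2\Big(\frac1{4q^{3/2}}+\frac1{8N(1-q)}\Big)\ge\frac{\varepsilon^2}{64N}\sqrt q\,(1-q)\big(1-q+q^{3/2}\big).$$
The last factor is at least $1/2$. Therefore
$$\mathbb E[V(q')]\le V(q)-\tfrac14\big(q-\mathbb E[q']\big)-cN^{-14}(1-q)V(q).$$

This is the claim when $1-q\ge h_*$. Otherwise, we use $1-q'\ge h_\beta(\phi(W\mathbb R^N_+))$. Lemma 4 gives $\mathbb E[1-q']\ge2h_*$, and so $q-\mathbb E[q']\ge h_*\ge h_*V(q)/2$. ∎

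### C.6. Proof of Theorem 3

Let $X_l=x^l(S)$, which is contained in $\mathbb R^N_+$ for $l\ge1$. We have $q_l=q_\beta(X_l)$, where $\beta$ is a row of $W^{l+1}$. We apply Proposition 5 to layers $l,l-1,\dots,2$, each time conditionally on the lower layers and with the readout produced by the previous step. Since $q\le V(q)\le2$,
$$\mathbb E[q_l]\le2(1-\lambda)^{l-1}\le4e^{-\lambda l},\qquad\lambda=cN^{-14}h_*.$$
The final bound also holds for $l=0$, and $\lambda\ge4p$ for large $N$. Lemma 1 applies with $p\ell\le CN^{15}e^{-2N^{1/10}}$. Hence
$$\frac{\mathbb P[A_L]}{\Pi_L}\le e^{2p\ell}\le1+e^{-N^{1/10}},$$
which is Eq. (2).

Now let $X\subset\mathbb R^N_+$ have at most two points. For $x\ge0$, the event $\{\langle\beta,x\rangle\le0\}$ is decreasing in $\beta$. Decreasing events are positively correlated under product laws (Harris, 1960). Thus $h_\beta(X)\ge1/4$ and $q_\beta(X)\le1/2$ for every readout. For a pair of inputs, the iteration above therefore runs with $\lambda=cN^{-14}$.

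A neuron takes both signs on $S$ only if it does so on some pair. If $S$ has $M$ points, we get $\mathbb E[q_l]\le4M^2e^{-cN^{-14}l}$. Lemma 1 then gives Eq. (3). ∎

## D. Details of Section 6

### D.1. Proof of Theorem 4

The function $\tilde f$ of Eq. (4) is affine, with gradient
$$g=(W^1)^\top D^1\cdots(W^l)^\top D^l\beta.$$
It takes both signs on $S$ only if its last bias $b$ falls in an interval of length at most $|g|\operatorname{diam}S$, determined by the other variables. Thus $\mathbb E[q_l]\le\rho\operatorname{diam}(S)\,\mathbb E|g|$.

Fix a unit vector $v\in\mathbb R^N$ and a layer $k$. The variance assumption gives
$$\mathbb E\big[|(W^k)^\top D^kv|^2\,\big|\,D^k\big]\le2|D^kv|^2=1+Z,\qquad Z=\sum_i(2D^k_{ii}-1)v_i^2.$$
The variable $Z$ is symmetric, with $|Z|\le1$ and $\mathbb E[Z^2]=\sum_iv_i^4\ge1/N$. Since $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$,
$$\mathbb E|(W^k)^\top D^kv|\le\mathbb E\sqrt{1+Z}\le1-\frac1{8N}.$$
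With $\mathbb E|\beta|\le\sqrt2$, we obtain $\mathbb E|g|\le\sqrt2\,e^{-l/(8N)}$, and so $\mathbb E[q_l]\le Ke^{-l/(8N)}$. We conclude by Lemma 1 with $\lambda=1/(8N)$, which is at least $4p$ for $N\ge8$. ∎

### D.2. Proof of Theorem 5

Fix $u^0\ne0$, and propagate it without biases: $u^l=\phi(W^lu^{l-1})$. Let $T$ be the first layer with $u^l=0$, so that $\mathbb P[T=l]=p(1-p)^{l-1}$. Since $x^l(su^0)/s\to u^l$ as $s\to\infty$, no layer $l<T$ vanishes identically.

Let $z^l=x^l(0)$. We have $\mathbb E|z^l|^2=\frac12(\mathbb E|z^{l-1}|^2+1)$, so $\mathbb E|z^l|^2\le1$. Under $\{T\ge l\}$, the angle $\theta$ between $(u^{l-1},0)$ and $(z^{l-1},1)$ satisfies $\theta\ge\sin\theta\ge(1+|z^{l-1}|^2)^{-1/2}$. By rotation invariance,
$$\mathbb P\big[u^l=0,\ z^l=0\,\big|\,\Theta^{l-1}\big]=p\Big(1-\frac\theta\pi\Big)^N\le\frac{\pi p}{N\theta}\le\frac{\pi p}N\sqrt{1+|z^{l-1}|^2}.$$
Hence $\mathbb P[T=l,\ z^l=0]\le5p/N$.

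The event $A_L$ holds if $T>L$. It also holds if $T=l\le L$ and none of $z^l,\dots,z^L$ is zero. Each $z^k$ is nonzero with probability $1-p$ given $\Theta^{k-1}$. Therefore
$$\mathbb P[A_L]\ge\Pi_L+\sum_{l=1}^L\Big(p(1-p)^{l-1}-\frac{5p}N\Big)(1-p)^{L-l}\ge(1+Lp)\,\Pi_L-\frac{5Lp}N.$$
Letting $N\to\infty$ with $Lp\to\tau$ completes the proof. ∎
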